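# Double Sparsity for Overlapping Groups: The Exponent of Max-Plus Dynamic Programming on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly sparse projection finds the nearest vector in $\mathbb{R}^n$ that has at most $s$ nonzeros and is supported on at most $k$ of $m$ overlapping groups. Lim and Wright state that their dynamic program solves this problem in $O(mks+n\log s)$ time when the group intersection graph is a tree. We show that no max-plus dynamic program with data-independent recurrences attains this bound. In this model, the factor $m$ must be replaced in the worst case by $m^\alpha$, where

$$\alpha=\log_2\frac{1+\sqrt{17}}{2}=1.357\ldots$$

We give an $O(m^\alpha ks+n\log(s+1))$ algorithm for trees, after $O(m^3)$ preprocessing of the tree. We prove a lower bound that matches it up to logarithmic factors, even for groups of at most five variables. At treewidth six, the ordinary recurrence of size $O(mks^2)$ is already worst-case optimal in the model, up to logarithmic factors. The lower bounds are unconditional, but they do not apply to arbitrary algorithms.

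## 1 Introduction

Group sparsity expresses the belief that a few explanatory factors account for a signal. When only some variables of each factor matter, it is natural to limit the number of nonzeros as well. Let $\mathcal G$ be a collection of $m$ subsets of $[n]$, and let $C_{\mathcal G}(S)$ be the least number of them that cover $S$. Projecting $y$ onto the doubly sparse vectors amounts to solving

$$\mathrm{OPT}(w):=\max\Big\{\sum_{i\in S}w_i \;:\; |S|\le s,\ C_{\mathcal G}(S)\le k\Big\},\qquad w_i=y_i^2. \tag{1}$$

The problem is NP-hard in general. For tree-structured groups, Baldassarre et al. [5] solve it in $\tilde O(m^2ks^2+mn)$ time. Lim and Wright [12] develop a dynamic program for the group budget alone. In their Section 6 they state, without proof, that it extends to (1) with running time $O(mks+n\log s)$ on trees.

Their analysis merges tables quickly by treating them as concave in the budget [12, Proposition 3.4]. Concavity can fail. For unit weights and the groups $\{1,2,3\},\{1,4\},\{2,5\},\{3,6\}$, the best values with $0,1,2,3$ groups are $0,3,4,6$. With one budget, a standard count of subtree sizes recovers their $O(mk)$ bound. We show that with two budgets no choice of recurrences does so.

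Our first contribution is an algorithm for trees whose main cost is $O(m^\alpha ks)$. It splits the tree recursively into paths and passes a table along them. The exponent comes from an extremal inequality for such splittings.

Our second contribution is a lower bound with the same exponent. It holds for every max-plus dynamic program, including those that ignore the tree or treat different supports in different orders. The same argument shows that a full additional factor of $s$ is needed at treewidth six, up to logarithms. Thus, for groups of bounded size, the worst-case cost is $m^{3.357\ldots}$ on trees and $m^4$ at treewidth six, again up to logarithms.

**Related Work.** Bah et al. [4] give further dynamic programs for group projection under a treewidth condition. Passing one table through a tree goes back to Johnson and Niemi [9]. The closest algorithm to ours is the heavy-light recursion of Kumabe et al. [11], which solves knapsack with an independent set constraint on a tree in $O(m^{\log_2 3}C)$ time for capacity $C$. We use their device of repeating a recursive call for each boundary decision, and lower the exponent from $1.585$ to $\alpha$. Quadratic conditional lower bounds are known for rooted tree sparsity with one budget [3, 6].

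Our model strengthens that of pure dynamic programming [10]. Bounding how many solutions can share a gate is a classical method [8]. Razgon [13] uses matchings across cuts of tree-like graphs to bound read-once branching programs, and our argument with first and last leaves comes from the study of pathwidth [7]. To obtain the exact exponent, we sum the cost over all cuts and also account for merges of two tables.

**Notation and Preliminaries.** The groups cover $[n]$, and $k,s\ge1$. A set is *feasible* if it satisfies the constraints in (1). The *intersection graph* has the groups as vertices, with an edge between each overlapping pair. Its treewidth is $tw$. We write $\lambda=2^\alpha$, so that $\lambda^2=\lambda+4$.

## 2 Dynamic Programs with Two Sparsity Budgets

For a subset $E$ of one group and $0\le j\le|E|$, let $\sigma(E,j)$ be the sum of the $j$ largest weights in $E$. We call these quantities *inputs*. They include $0$ and every $w_i$.

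A *max-plus dynamic program* is a sequence of *entries*. Each entry is the maximum of a nonempty list of terms of the form

$$I,\qquad T+I,\qquad\text{or}\qquad T+T',$$

where $I$ is an input and $T,T'$ are earlier entries. The lists may depend arbitrarily on $\mathcal G,k,s$, but not on $w$. The last entry must equal $\mathrm{OPT}(w)$ for every $w\ge0$.

A term $T+T'$ is a *join*. The *size* of the program is the number of entries plus the number of joins. Sorting within groups is free, as is every term that contains an input. The recurrences of [12], with a second budget index added, have this form and give the following baseline.

**Proposition 2.1.** *Problem (1) has a max-plus dynamic program of size $2^{O(tw)}\cdot mks^2$.*

**Hardness Results.** Section 4 establishes the following bounds.

**Theorem 2.2.** *For each statement below there are instances of (1) with arbitrarily large $m$, with $n=\Theta(m)$, $k\le m$ and $s\le n$, for which it holds.*

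*(a) The intersection graph is a tree of maximum degree three, each group has at most five variables, and every max-plus dynamic program has size $\Omega(m^{2+\alpha}/\log^{13}m)$. In particular, the size is $\Omega(m^\alpha ks/\log^{13}m)$.*

*(b) The treewidth is at most six, each group has at most ten variables, and every max-plus dynamic program has size $\Omega(m^4/\log^{14}m)$. In particular, the size is $\Omega(mks^2/\log^{14}m)$.*

All proofs appear in the appendices.

## 3 A Dynamic Program for Tree-Structured Groups

### 3.1 Splitting a Tree into Paths

A *plan* for a tree $X$ consists of a nonempty path $P$ in $X$ and a plan for each component of $X-P$. Its cost is

$$\mathrm{cost}(X)=|P|+2\sum_{Y\text{ component of }X-P}\mathrm{cost}(Y), \tag{2}$$

where $|P|$ counts vertices. The vertices of $P$ have *level* $0$, those on the first paths of the components have level $1$, and so on. The cost is then $\sum_v2^{\mathrm{level}(v)}$.

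**Proposition 3.1.** *Every tree with $m$ vertices has a plan of cost at most $1.08\,m^\alpha$. Such a plan can be found in $O(m^3)$ time.*

The proof maintains two plans at once. One is unrestricted, and the other has a first path that starts at a prescribed root.

### 3.2 A Dynamic Program from a Plan

Fix a plan for the intersection tree, and orient each of its paths. The *later* endpoint of an edge is the one of greater level. If the levels agree, both endpoints lie on one path, and its orientation decides.

**Preprocessing:** Since a tree has no triangle, each variable belongs to one group or to two adjacent groups. Assign it to its only group, or to the later of the two.

**Main Process:** A *table* is an array $\tau(a,b)$ with $0\le a\le k$ and $0\le b\le s$. The procedure $\mathtt{Pass}(X,\tau)$ takes a subtree $X$ from the plan. It is called when we have already decided, for each neighbor of $X$ outside $X$, whether that group is chosen.

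Let $v_1,\dots,v_\ell$ be the first path of $X$. For $t=1,\dots,\ell$ and each decision $d\in\{0,1\}$ for $v_t$, do the following.

1. Set
$$\tau_{t,d}(a,b)\leftarrow\max_{d',\,j}\big\{\tau_{t-1,d'}(a-d,b-j)+\sigma(E,j)\big\}. \tag{3}$$
Here $d'$ is the decision for $v_{t-1}$, and $E$ contains the variables assigned to $v_t$ that the current decisions cover. For $t=1$, use $\tau$ on the right. Invalid entries are omitted.

2. For each component $Y$ of $X-\{v_1,\dots,v_\ell\}$ adjacent to $v_t$, in turn, set $\tau_{t,d}\leftarrow\mathtt{Pass}(Y,\tau_{t,d})$.

Return the entrywise maximum of $\tau_{\ell,0}$ and $\tau_{\ell,1}$. Each component is processed twice, which explains (2).

**Theorem 3.2.** *If the intersection graph is a tree, then (1) has a max-plus dynamic program of size $O(m^\alpha ks)$ with no joins. After $O(m^3)$ preprocessing of the tree, each projection takes $O(m^\alpha ks+n\log(s+1))$ time.*

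## 4 Lower Bounds from Schedules

We reduce Theorem 2.2 to a question about graphs. Let $H$ be a connected graph with some vertices designated as *terminals*. A *schedule* is an ordered partition of the terminals into nonempty batches $V_1,V_2,\dots$. At step $t$, each terminal has the status *past*, *present* (in $V_t$), or *future*. Let $\nu_t$ be the largest number of vertex-disjoint paths that each join two terminals of different status. Define

$$\Psi(H):=\min_{\text{schedules}}\ \sum_t|V_t|^2\,2^{\nu_t}.$$

The factor $2^{\nu_t}$ represents decisions that must be remembered. The factor $|V_t|^2$ represents the shares of the two budgets that a batch can receive.

**Lemma 4.1.** *Let $H_h$ be the complete binary tree of height $h$. Let $H'_h$ consist of six copies of $H_h$ with corresponding leaves identified. With the leaves as terminals, $\Psi(H_h)\ge\lambda^h/2$ and $\Psi(H_h')\ge4^{h-4}$.*

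**The Groups.** Let $H$ be $H_h$ or $H_h'$, with $h\ge1$. Put $N=2^h$ and $B=Kh$ for a large integer constant $K$. We form a graph $\Gamma$ in three steps.

1. Take $64B$ copies of $H$, and replace each edge by a path of $B$ edges.
2. Give each terminal $x$ a new neighbor $x'$. Attach pendant vertices $\hat x$ to $x$ and $\hat x'$ to $x'$.
3. Connect each copy to the next by a *bridge* between pendant vertices, using each pendant vertex at most once.

Each vertex $v$ becomes a group. It contains a private variable $p_v$, called its *marker*, and one variable for each incident edge, shared with the other endpoint. The groups $x$ and $x'$ also receive private variables $q_x$ and $q_{x'}$.

The intersection graph is $\Gamma$, and both $m$ and $n$ are $\Theta(B^2N)$. We choose $K$ so that $3(17/18)^B\le n^{-8}$.

**A Random Support.** We define bits $z_v$ on $\Gamma$, using fresh randomness for each draw.

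1. Give each original vertex of each copy of $H$ a fair bit. In each replaced edge, pick one of the $B$ edges uniformly as its *defect*. Extend $z$ from both ends so that it alternates across all the other edges.
2. For each terminal $x$, set $z_{x'}=1-z_x$. Whichever of $x,x'$ has bit $1$ is the *anchor* of $x$.
3. In each copy, draw $\theta$ and $\theta'$ uniformly from $[1/3,2/3]$. For each of its terminals, draw $\xi_x\sim\mathrm{Bernoulli}(\theta)$ and $\zeta_x\sim\mathrm{Bernoulli}(\theta')$. The pendant vertex at the anchor gets bit $0$, and the other pendant vertex gets bit $\xi_x$.

The set $S$ contains the markers of all vertices with bit $1$, and the variables of their incident edges other than bridges. When $\zeta_x=1$, it also contains the $q$-variable of the anchor of $x$.

Let $(k,s)$ be a most likely value of the pair (number of markers in $S$, size of $S$). Let $\mathcal E$ be the event that this value occurs. Then $\Pr[\mathcal E]\ge n^{-2}$, and $S$ is feasible on $\mathcal E$.

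**Rectangles.** A *rectangle* is an event $\mathcal R\subseteq\mathcal E$, together with a coloring of the variables by at most three colors, such that every *hybrid* is feasible. A hybrid is formed by choosing one outcome in $\mathcal R$ for each color and taking the variables of that color from its set $S$.

**Lemma 4.2.** *Let $\mathcal R$ be a rectangle with $\Pr[\mathcal R]>n^{-8}$. Fix an outcome in $\mathcal R$, and give each terminal the color of its anchor's marker. Let $\nu$ be the largest number of vertex-disjoint paths, in the copies of $H$, that join terminals of different colors.*

*(a) We have $\nu\le B$.*

*(b) If two colors each have at least $4BN$ terminals, then $\Pr[\mathcal R]=O(2^{-\nu}N^{-4})$.*

*(c) If, in addition, some copy has $v\ge1$ terminals of the third color, then $\Pr[\mathcal R]=O(2^{-\nu}N^{-4}B^2/v^2)$.*

Every entry and every join of a dynamic program defines a rectangle. Following one support through the program produces a schedule, which leads to the next result.

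**Proposition 4.3.** *Every max-plus dynamic program for the instance above has size $\Omega(N^2\Psi(H)/h^6)$.*

Theorem 2.2 follows from Proposition 4.3 and Lemma 4.1.

## 5 Discussion and Extensions

We have determined the worst-case exponent of max-plus dynamic programming for doubly sparse projection, both on trees and at every fixed treewidth of at least six. Treewidths two through five remain open, as does the precise behavior when $k\ll m$.

The recursion of Section 3 also applies to knapsack with an independent set constraint on a tree. Index the tables by capacity, replace (3) by the usual knapsack step, and skip decisions that choose adjacent vertices. This takes $O(m^\alpha C)$ time once the plan is known.

An extended formulation built from a recurrence, as in [12, Section 4], has a variable for each entry and each join. Theorem 2.2 therefore limits formulations of that kind. We do not prove a lower bound for arbitrary formulations, or for algorithms that adapt their recurrences to the data.

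## A Dynamic Programming Proofs

**Proof of Proposition 2.1.** Take a rooted binary tree decomposition with $O(m)$ bags. The groups containing a variable form a clique, so we can assign the variable to a bag that contains them all.

Index the table of a bag by three items: the decisions for its groups, the number of chosen groups occurring only strictly below it, and the number of variables used. Combine compatible child tables by joins. Then add the variables assigned to the bag, using one convolution with inputs for each of the $2^{O(tw)}$ membership patterns. This creates $2^{O(tw)}mks$ entries.

Suppose $m_1$ and $m_2$ groups occur only in the two respective child subtrees, and put $k_i=\min(k,m_i)$. The bag then needs $2^{O(tw)}(k_1+1)(k_2+1)(s+1)^2$ joins. List the groups in depth-first order of their highest bags. The product $k_1k_2$ counts pairs formed from the last $k_1$ groups of one subtree and the first $k_2$ of the other. Each such pair is at distance less than $2k$ in the list and arises at only one bag. Hence $\sum k_1k_2\le2mk$, and the bound follows. $\square$

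Proposition 3.1 needs a numerical inequality. Put $r=\lambda/2=1.28077\ldots$ and $\varphi=1/(2-r)=1.39038\ldots$. From $\lambda^2=\lambda+4$ we obtain

$$r\lambda=r+2,\qquad(3+r)\lambda=7r+2. \tag{4}$$

**Lemma A.1.** *Consider finitely many pairs $(F_i,D_i)$ with $0<D_i\le F_i\le\varphi D_i$ and $D_1\ge D_2\ge\cdots$. Let $t_i=(5F_i-D_i)/(3+r)$ and $M=\sum_it_i^{1/\alpha}$. Then*

*(a) $2\sum_iF_i-D_1\le rM^\alpha$;*

*(b) if $D_1=D_2$, then $8\sum_iF_i-7D_1\le(3+r)M^\alpha$.*

*Proof.* Since $\alpha>1$, the quantity $M^\alpha$ is a concave, positively homogeneous function of the list of pairs. It is therefore superadditive, while the left sides are linear.

For each $j$, form the list whose pairs are $(F_i/D_i,1)$ for $i\le j$ and zero afterwards. The given list is the sum of these with coefficients $D_j-D_{j+1}$, where $D$ is zero past the end. Each of them is a convex combination of lists whose first $j$ pairs are $(\varphi,1)$ or $(1,1)$. It thus suffices to treat $u$ pairs $(\varphi,1)$ and $v$ pairs $(1,1)$, with $u+v\ge1$ in (a) and $u+v\ge2$ in (b).

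In this case $M=u\beta+v\gamma$, where

$$\beta=\varphi^{1/\alpha}=1.27490\ldots,\qquad\gamma=(4/(3+r))^{1/\alpha}=0.95123\ldots$$

As $1/\gamma<\varphi/\beta$, we have $\sum_iF_i=u\varphi+v\le(\varphi/\beta)M$.

By (4), the convex function $rM^\alpha-2(\varphi/\beta)M+1$ vanishes at $\beta$ and $2\beta$. This proves (a) unless $\beta<M<2\beta$.

The convex function $(3+r)M^\alpha-8(\varphi/\beta)M+7$ vanishes at $2\beta$. It is positive at $3\beta$ by the last row of the table below. This proves (b) for $(u,v)=(2,0)$ and whenever $M\ge3\beta$.

The table covers all remaining cases. Left sides are rounded up and right sides are rounded down.

| $(u,v)$ | (a) left | (a) right | (b) left | (b) right |
|---|---|---|---|---|
| (0,2) | 3 | 3.065 | 9 | 10.24 |
| (1,1) | 3.781 | 3.794 | 12.13 | 12.68 |
| (0,3) | | | 17 | 17.76 |
| (1,2) | | | 20.13 | 20.55 |
| (2,1) | | | 23.25 | 23.44 |
| (0,4) | | | 25 | 26.24 |
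| (3,0) | | | 26.37 | 26.43 |

$\square$

**Proof of Proposition 3.1.** First note that a plan restricts to any subtree $Y$ without increasing any level. If $Y$ misses the first path $P$, recurse into the component containing $Y$. Otherwise, use the path $P\cap Y$ and recurse on the components of $Y-P$.

We prove the following claim by induction. For every tree with $m$ vertices and root $\rho$, there are numbers $F,R$ with

$$F\le R\le rF,\qquad3F+R\le(3+r)m^\alpha, \tag{5}$$

such that some plan costs at most $F$, and some *rooted* plan, whose first path starts at $\rho$, costs at most $R$. This gives $F\le(3+r)m^\alpha/4<1.08\,m^\alpha$.

It is enough to obtain $R\le rm^\alpha$ and the second inequality of (5). We can then lower $F$ to $R$ if $F>R$, or raise it to $R/r$ if $F<R/r$. For $m\le2$, take $F=R=m$.

Let $m\ge3$. The *branches* at a vertex are the components left by deleting it, rooted at its neighbors. For branches with sizes $m_i$ and numbers $(F_i,R_i)$, put $D_i=2F_i-R_i$, and order the branches by decreasing $D_i$. By (5), Lemma A.1 applies and $t_i\le m_i^\alpha$.

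*The bound on $R$.* Use the branches at $\rho$. Start the path at $\rho$ and continue with the rooted plan of branch 1. By Lemma A.1(a), the cost is at most

$$1+2\sum_iF_i-D_1\le1+r(m-1)^\alpha\le rm^\alpha.$$

*The bound on $3F+R$.* Now use the branches at a centroid $c$. There are at least two, and each has at most $m/2$ vertices. Joining the rooted plans of branches 1 and 2 through $c$ gives a plan of cost at most $F:=1+2\sum_iF_i-D_1-D_2$.

For a second rooted plan, go from $\rho$ to $c$ and continue with the rooted plan of branch 1 or 2, choosing one that does not contain $\rho$. If $\rho$ lies in branch $j$, restrict the plan of that branch to the pieces left by the path. Branch $j$ then contributes at most $2F_j$, so the total is at most $1+2\sum_iF_i-D_2$.

Let $R$ be the smaller of our two rooted bounds, and put $\mu=m-m_1$. Since $t_1^{1/\alpha}+\mu\le m$, it remains to show that

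$$4+8\sum_iF_i-3D_1-4D_2\le(3+r)\big(t_1^{1/\alpha}+\mu\big)^\alpha. \tag{6}$$

Scale the pair $(F_1,D_1)$ while fixing the others. The left side of (6) is affine in $t_1$, and the right side is concave. The actual scale satisfies $D_1\ge D_2$ and $t_1\le m_1^\alpha\le\mu^\alpha$, so we need only check the two endpoints.

At $D_1=D_2$, Lemma A.1(b) bounds the left side by $4+(3+r)(t_1^{1/\alpha}+\mu-1)^\alpha$. This suffices because $3+r\ge4$.

At $t_1=\mu^\alpha$, the inequality $R_1\le rF_1$ gives $8F_1-3D_1=2F_1+3R_1\le(3r+2)t_1$. Lemma A.1(a) gives $1+2\sum_{i\ge2}F_i-D_2\le r\mu^\alpha$. The left side of (6) is therefore at most $(7r+2)\mu^\alpha$, which equals $(3+r)(2\mu)^\alpha$ by (4). This completes the induction.

*Running time.* We add a shortcut to the bound on $R$. Suppose one branch at $\rho$ holds a fraction $p\ge2/3$ of the other $m-1$ vertices. Enter it directly, computing for it only a rooted plan of cost at most $r(p(m-1))^\alpha$. This is valid because

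$$rp^\alpha+2.16(1-p)^\alpha\le r$$

holds at $p=2/3$ and $p=1$, and hence in between by convexity.

After repeated use of the shortcut, full recursive calls are made only on two families of disjoint subtrees. One family comes from the root and one from the centroid, and every member has at most $2m/3$ vertices. The cubes of their sizes sum to at most $(8/9)m^3$, and the other work is $O(m^2)$. The total time is $O(m^3)$. $\square$

**Proof of Theorem 3.2.** We claim that entry $(a,b)$ of $\mathtt{Pass}(X,\tau)$ is the maximum of

$$\tau(a-a',b-|J|)+\sum_{i\in J}w_i$$

over all decisions on $X$ and all sets $J$ of covered variables assigned to $X$. Here $a'$ is the number of groups chosen in $X$.

Coverage of the variables assigned to $v_t$ depends only on $v_t$, $v_{t-1}$, and the outside neighbors of $X$. Each component off the path has exactly one neighbor on it, and its other outside neighbors lie outside $X$. Thus every decision needed in steps 1 and 2 is fixed when it is used. The claim follows by induction on $|X|$ and on $t$. Applying the procedure to the whole tree and the zero table gives $\mathrm{OPT}(w)$ at $(k,s)$, and backtracking gives the support.

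By (2) and Proposition 3.1, there are $O(m^\alpha)$ table operations. Each creates $O(ks)$ entries and no joins.

For the running time, presort the $s$ largest weights on each edge of the tree, and among the variables assigned to each group. This takes $O(n\log(s+1))$ time. If $d=1$ in (3), the sorted list for $E$ is already available. If $d=0$, it is a merge of the lists shared with chosen earlier neighbors, which we record on a stack for each group during the recursion. There are at most $k$ such lists unless the table is invalid, so their $s$ largest weights can be merged in $O(ks)$ time.

The sequence $\sigma(E,\cdot)$ is concave. The max-plus convolution of an arbitrary sequence with a concave one, both of length $O(s)$, takes $O(s)$ time [1, 2]. Applying this for each $a$ evaluates (3) in $O(ks)$ time. $\square$

## B Lower Bound Proofs

**Proof of Lemma 4.1.** For $H_h$ we use induction, starting from $\Psi(H_0)=1$. A schedule with one batch costs $4^h$. In any other schedule, take a leaf $x$ from the first batch and a leaf $y$ from the last. Their statuses differ at every step.

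Let their lowest common ancestor have height $g$. Deleting the paths from the root to $x$ and $y$ leaves one complete subtree of each height $g,\dots,h-1$, and two of each height $0,\dots,g-2$. Each subtree inherits a schedule, and the $x$–$y$ path can be added to any family of disjoint paths inside it. Moreover, $|V_t|^2$ is at least the sum of the squared sizes of the parts of $V_t$. Counting at least $1$ for each of $x$ and $y$, the schedule costs at least

$$2+\sum_{j=g}^{h-1}\lambda^j+2\sum_{j=0}^{g-2}\lambda^j
=2+\frac\lambda4(\lambda^h-\lambda^g)+\frac{\lambda^g-\lambda}{2}\ \ge\ \frac{\lambda^h}{2}.$$

Here we used $1/(\lambda-1)=\lambda/4$.

For $H_h'$, the bound is trivial when $h\le4$. For $h\ge5$, list the leaves in an order consistent with the schedule. If the sixth and sixth-last leaves share a batch, that batch has at least $2^h-10\ge2^{h-1}$ leaves, and we are done.

Otherwise, for $i=1,\dots,6$, join the $i$th leaf to the $i$th-last leaf within the $i$th copy of the tree. These six paths are disjoint. Whenever the present batch contains a leaf other than their twelve endpoints, each path has endpoints of different status. At least $20$ of the $32$ copies of $H'_{h-5}$ at depth five contain none of the twelve leaves, and hence avoid the paths. The schedule therefore costs at least

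$$20\cdot2^6\,\Psi(H'_{h-5})\ge4^5\,\Psi(H'_{h-5}).\qquad\square$$

**Proof of Lemma 4.2.** Every outcome in $\mathcal R$ has exactly $k$ markers and $s$ variables, and no feasible set has more of either. It follows that *the number of markers and the number of variables of each color are constant on $\mathcal R$*. Otherwise, maximizing the relevant number separately for each color would give an infeasible hybrid.

Every hybrid thus has exactly $k$ markers. Since markers are private, their groups are the only possible cover by $k$ groups. Hence

$$\text{every variable of a hybrid lies in a group whose marker is in that hybrid.} \tag{7}$$

*Edges.* Let $uv$ be an edge of $\Gamma$, other than a bridge, whose markers have different colors. Then $(z_u,z_v)$ cannot take both values $(0,1)$ and $(1,0)$ on $\mathcal R$. If it did, take the color of $p_u$ from the first outcome and all other colors from the second. This hybrid would contain the edge variable but neither marker, contrary to (7).

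Now take $\nu'\le\min(\nu,B)$ of the disjoint paths. View them in $\Gamma$ and extend them to the anchors of the fixed outcome. Each contains an edge whose markers have different colors, so one of the two values is excluded on that edge.

Each of the two values has probability at least $(1-1/B)/2$, since an edge that is not a defect takes them equally often. The value depends only on the bits and defects along that path, so different paths are independent. Thus $\mathcal R$ lies in an event $\mathcal A$, determined by step 1 of the random construction, with

$$\Pr[\mathcal A]\le\Big(\frac{1+1/B}{2}\Big)^{\nu'}\le3\cdot2^{-\nu'}.$$

If $\nu>B$, taking $\nu'=B$ contradicts $\Pr[\mathcal R]>n^{-8}$. This proves (a). From now on, take $\nu'=\nu$.

*Terminals.* Call a terminal $x$ *intact* if the following variables all have one color: the markers of $x,x',\hat x,\hat x'$, the variables of the edges $x\hat x$ and $x'\hat x'$, and $q_x,q_{x'}$.

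Suppose all eight values of $(z_x,\xi_x,\zeta_x)$ occur on $\mathcal R$. Each of the edges $xx'$, $x\hat x$, $x'\hat x'$ then takes both values $(0,1)$ and $(1,0)$, so the four markers share a color. Each of the other four variables occurs in some outcome, while another outcome contains no marker of any group containing it. By (7), it has the color of the markers. Hence $x$ is intact.

Every terminal that is not intact therefore excludes a value of its triple. Given all $\theta$ and $\theta'$, the triples are independent, and each value has probability at least $1/18$. By our choice of $B$, at most $B$ terminals fail to be intact.

Call a copy *pure* if all its terminals are intact and have one color. Since $H$ is connected, part (a) shows that at most $B$ copies have terminals of different colors. So at most $2B$ copies are not pure. A color with at least $4BN$ terminals meets at least $4B$ copies, and therefore has a pure copy.

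*Budgets.* A sum of $j$ of the bits $\xi_x$ from one copy equals any given $i$ with probability at most

$$3\int_0^1\binom ji\theta^i(1-\theta)^{j-i}\,d\theta=\frac3{j+1}. \tag{8}$$

The same holds for the bits $\zeta_x$, which are independent of the $\xi_x$.

Suppose a copy has $j$ intact terminals of some color. Condition on step 1 and on all other copies. The number of markers of that color in $S$ is a constant plus a sum of at least $j$ of the copy's bits $\xi_x$. Given all the $\xi_x$, the number of variables of that color is a constant plus a sum of at least $j$ of its bits $\zeta_x$. By (8), both numbers take the values required by $\mathcal R$ with probability at most $9/(j+1)^2$.

For (b), condition on step 1 and reveal a pure copy of each of the two colors last. The remaining bits of a pure copy affect only its own color. We obtain

$$\Pr[\mathcal R]\le\Pr[\mathcal A]\,(9/N^2)^2.$$

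For (c), reveal the copy with $v$ terminals of the third color just before the two pure copies. It has $j\ge\max(0,v-B)$ intact terminals of that color, so $j+1\ge v/(B+1)$. This contributes a further factor of $9(B+1)^2/v^2$. $\square$

**Proof of Proposition 4.3.** Regard each input $\sigma(E,j)$ as a maximum over the $j$-subsets of $E$. A *derivation* from an entry chooses one of its terms, continues recursively from each entry in that term, and chooses a subset at each input. It generates a multiset of variables. The entry equals the largest weight of a multiset that it generates.

Let $A$ be generated by the last entry. Taking $w$ to be a coordinate vector shows that $A$ has no repeated variable. Taking $w$ to be the indicator of $A$ then shows that $A$ is feasible. Conversely, the indicator of a feasible set of size $s$ shows that this set is generated. In particular, $S$ is generated for every outcome in $\mathcal E$.

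*Entries and joins give rectangles.* Let $\mathrm{Var}(T)$ be the set of variables appearing in derivations from $T$. Suppose a derivation of $S$ uses $T$. Replacing the part below $T$ by any other derivation from $T$ again generates a feasible set, without repetitions. Hence the rest of the derivation avoids $\mathrm{Var}(T)$, and $T$ supplies exactly $S\cap\mathrm{Var}(T)$.

The outcomes in $\mathcal E$ having a derivation that uses $T$ therefore form a rectangle. Its colors are $\mathrm{Var}(T)$ and the complement. In the same way, the outcomes having a derivation that uses a given join $T+T'$ form a rectangle. Its colors are $\mathrm{Var}(T)$, $\mathrm{Var}(T')$, and the rest. We discard empty rectangles.

Since $\Psi(H)\le N^2$, we may assume that the program has size at most $n^4$. Those of its rectangles with probability at most $n^{-8}$ then have total probability at most $n^{-4}$. Call an outcome in $\mathcal E$ *good* if it lies in none of them. Good outcomes have total probability at least $1/(2n^2)$.

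*A good outcome gives a schedule.* Fix a good outcome and a derivation of its set $S$. Walk down from the last entry. At a term $T+I$, move to $T$. At a join, move to a summand that supplies at least as many anchor markers as the other. In reverse order, the entries visited are $T_0,T_1,\dots$.

Let $U_i$ be the set of terminals whose anchor markers are supplied by $T_i$. An input supplies at most one marker, so

$$|U_0|\le1,\qquad U_i\subseteq U_{i+1},\qquad|U_{i+1}|\le\max(2|U_i|,\,|U_i|+1).$$

The last set contains all $64BN$ terminals. Let $i_0$ and $i_1$ be the first indices at which $|U_i|$ reaches $4BN$ and $16BN$, respectively. Then $|U_{i_0}|\le8BN$ and $|U_{i_1}|\le32BN$.

The set $U_{i_1}\setminus U_{i_0}$ meets at least $8B$ copies of $H$. By Lemma 4.2(a), each of $U_{i_0}$ and $U_{i_1}$ splits the terminals of at most $B$ copies. Hence some copy has all its terminals in $U_{i_1}\setminus U_{i_0}$. Its nonempty intersections with the sets $U_{i+1}\setminus U_i$, for $i_0\le i<i_1$, form a schedule of $H$.

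Consider the batch $V_t$ arising from index $i$. Both $U_i$ and the complement of $U_{i+1}$ have at least $4BN$ terminals. There are two cases.

- If the term used at $T_{i+1}$ is a join, take its rectangle. On our copy, its three colors are the three statuses, and Lemma 4.2(c) applies with $v=|V_t|$ and $\nu\ge\nu_t$.
- Otherwise $|V_t|=1$, and we take the rectangle of $T_i$. At most one of the $\nu_t$ paths ends at the present terminal, so Lemma 4.2(b) applies with $\nu\ge\nu_t-1$.

In both cases the rectangle contains our outcome and satisfies

$$1/\Pr[\mathcal R]=\Omega\big(N^4|V_t|^2\,2^{\nu_t}/B^2\big).$$

Different batches use different entries or joins. Summing over the rectangles of the program, one for each entry or join, gives

$$\text{size}\ \ge\ \mathbb E\Big[\sum_{\mathcal R}\frac{\mathbf 1_{\mathcal R}}{\Pr[\mathcal R]}\Big]\ \ge\ \frac1{2n^2}\cdot\Omega\Big(\frac{N^4\Psi(H)}{B^2}\Big)\ =\ \Omega\Big(\frac{N^2\Psi(H)}{h^6}\Big).\qquad\square$$

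**Proof of Theorem 2.2.** In both constructions, $h=\Theta(\log m)$ and $N=\Theta(m/\log^2m)$.

For $H=H_h$, the graph $\Gamma$ is a tree of maximum degree three, and each group has at most five variables. Proposition 4.3 and Lemma 4.1 give size $\Omega(N^{2+\alpha}/h^6)$. Since $6+2(2+\alpha)<13$, this proves (a).

For $H=H'_h$, each group has at most ten variables. To bound the treewidth, use a bag containing the six copies of each internal node. Between an internal node and an internal child, exchange the copies one at a time. For each leaf, add a bag containing it and the six copies of its parent. All bags have at most seven vertices. Subdivisions, pendant vertices, and bridges keep the treewidth at most six. Proposition 4.3 and Lemma 4.1 give size $\Omega(N^4/h^6)=\Omega(m^4/\log^{14}m)$, which proves (b). $\square$
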